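\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theor}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{cor}{Corollary}
\newcommand{\Vh}{\widehat{V}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\RN}{\mathbb{R}_+^N}

\title{On the Strong Stability Region of Multi-Queue Multi-Server Queueing Systems with Arbitrary Stationary Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine the strong stability region of a multi-queue multi-server (MQMS) system with finitely many link rates whose channel is an arbitrary stationary process. No Markov, mixing or ergodicity assumption is made. More generally, for every $p>0$ and i.i.d.\ arrivals with finite $(p+1)$th moments, the closure of the set of rates at which the $p$th moment of the total backlog can be kept finite is a polytope. Its normals are those found by Halabian, Lambadaris and Lung. The memory of the channel changes only the right hand sides, for which we give a formula, and it can make the polytope much smaller. The Maximum Weight (MW) policy attains these regions for all $p$ at once, and knowledge of the future cannot enlarge them. We also find exactly which nondecreasing weight functions share this property, and exactly which polytopes occur for a given one-slot channel law of full support. The main tool is a comparison, valid on every sample path, between MW and finitely many single-server queues with slightly increased input.
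\end{abstract}

\section{Introduction}
The \emph{stability region} $\Lambda$ of a network collects the traffic rates that some scheduler can sustain. It is the feasible set of the fairness problem
\begin{equation}\label{fair}
\text{maximize }\sum_{n=1}^N f_n(r_n)\qquad\text{subject to } r\in\Lambda,\quad 0\le r\le\lambda,
\end{equation}
in which $\lambda$ is the offered traffic, $r$ is the admitted traffic and the utilities $f_n$ are concave. If admitted packets are to have finite mean delay, stability must be understood as \emph{strong stability}, that is, a finite time averaged mean backlog. Our aim is to find this region for multi-queue multi-server (MQMS) systems when nothing is assumed about the memory of the channel.

The study of stability regions and of the Maximum Weight (MW) policy goes back to \cite{TE92,TE93}. In \cite{HLL}, Halabian, Lambadaris and Lung described the region of an MQMS system with link rates $0,\dots,M$ by the inequalities
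\begin{equation}\label{old}
\alpha\cdot\lambda\le E[h_1(\alpha)],\quad\alpha\in\Vh,\qquad\text{where }\ h_t(\alpha)=\sum_{k}\max_n\alpha_nC_{n,k}(t).
\end{equation}
Here $C_{n,k}(t)$ is the rate between queue $n$ and server $k$ in slot $t$, and $\Vh$ is a finite set that does not depend on the channel statistics. Only the one-slot law of the channel enters (\ref{old}). However, the standard proofs of strong stability \cite{GNT,ESP} require time averages to converge uniformly over all pasts, and stationarity alone does not make (\ref{old}) sufficient. Section~\ref{gauss} exhibits an ergodic link that is ON half of the time and cannot carry $0.08$ packets per slot with finite mean backlog. In \cite{SAV}, the geometry of the region was studied for finite Markov channels, and the stationary ergodic case was left open.

Several works deal with more general inputs. In \cite{BM}, rate stability was established in general random environments, but this notion does not control moments. In \cite{Neely,LJA}, the input may be adversarial, and the guarantees are relative to schedules that are feasible in every window of a fixed length. In \cite{STG}, the distance of MW from its fluid trajectory was bounded by the largest input fluctuation seen so far. Delay stability of MW under heavy-tailed i.i.d.\ arrivals was studied in \cite{MMT,ST}. For a single queue, it is known that dependence can destroy moments \cite{DR}, and that the tail under heavy-tailed sources is governed by the cheapest set of sources that causes overload \cite{ZBM}. To our knowledge, the strong stability region of a scheduled system has not been determined for general stationary channels.

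In this paper, we show that the answer is obtained by replacing the mean in (\ref{old}) with
\begin{equation}\label{bp}
b_p(\alpha)=\sup\Big\{r\ge0:\ \sum_{T=1}^\infty T^{p-1}\Pr\Big(\sum_{t=1}^Th_t(\alpha)<rT\Big)<\infty\Big\}
\end{equation}
for $p=1$. Series of this form come from the work of Baum and Katz on the law of large numbers \cite{BK}. Our results are the following.
\begin{itemize}
\item Let the channel be stationary, and let the arrivals be i.i.d.\ with finite $(p+1)$th moments. If $\alpha\cdot\lambda>b_p(\alpha)$ for some $\alpha\in\Vh$, the $p$th moment of the backlog diverges under every policy, even one that knows the future. If $\alpha\cdot\lambda<b_p(\alpha)$ for all $\alpha\in\Vh$, its time average is finite under MW (Theorems~\ref{nec} and \ref{suf}). These conditions extend to bounded continuous rates and to multihop networks.
\item For every input sequence, the time that MW spends above a level is controlled by the time that finitely many single-server queues, with slightly increased input, spend above a proportional level (Theorem~\ref{path}).
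\item If MW uses weights $w(X_n)$ in place of the queue lengths, it keeps its optimality for all stationary channels if and only if $w$ satisfies two growth conditions (Theorems~\ref{suf} and \ref{weights}). All positive powers qualify. The weights $\log(1+x)$ and $e^{\sqrt x}-1$ do not, although both are throughput optimal under the assumptions of \cite{ESP}.
\item For a one-slot law of full support, we identify all regions that can occur (Theorem~\ref{real}). We also compute the region for Gaussian fading with covariance $o(1/\log t)$ and for independent heavy-tailed blockages.
\end{itemize}
The results concern the total backlog. As in \cite{HLL}, stability on the boundary of the region is not decided.

Section~\ref{model} presents the model and Section~\ref{back} the background. Section~\ref{main} proves the necessary and sufficient conditions. Section~\ref{memory} describes the regions of channels with memory, and Section~\ref{conc} concludes.

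\section{Model Description}\label{model}
We first fix notation. For a vector $x$, we write $\|x\|=\max_n|x_n|$ and $\|x\|_1=\sum_n|x_n|$. The unit vectors are $e_n$, and $1_Q$ is the indicator vector of a set $Q$. Scalar functions act on vectors entry by entry. The relation $f\asymp g$ means that $f/g$ eventually lies between two positive constants.

Time is slotted. There are $N$ queues and $K$ servers. The channel matrix $C(t)$ has entries $C_{n,k}(t)\in\{0,\dots,M\}$, and we put $R=MK\ge1$. In each slot every server is allocated to one queue, and $\mu_n(t)$ is the sum of $C_{n,k}(t)$ over the servers $k$ allocated to queue $n$. The arrivals $A(t)\in\RN$ need not be integers. The queues start empty and evolve as
\begin{equation}\label{dyn}
X(t)=(X(t-1)-\mu(t))^++A(t)=X(t-1)-D(t)+A(t),
\end{equation}
where $D(t)$ is the vector of actual departures. The channel is \emph{stationary} if the law of the whole process $\{C(t)\}$ is invariant under time shifts. Its one-slot law is then denoted by $\pi$. We do not assume that the arrivals are independent of the channel.

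A \emph{policy} is any random sequence of allocations. It may depend on the entire input, including the future. A \emph{weight function} is a nondecreasing $w:\mathbb{R}_+\to\mathbb{R}_+$ with $w(0)=0$ and $w(x)>0$ for $x>0$. The \emph{$w$-rule} allocates server $k$ to a queue that maximizes $w(X_n(t-1))C_{n,k}(t)$, with ties broken arbitrarily. MW is the case $w(x)=x$.

For $\alpha\in\RN$, let $h(C,\alpha)=\sum_k\max_n\alpha_nC_{n,k}$ and $h_t(\alpha)=h(C(t),\alpha)$. The following properties will be used throughout.
\begin{itemize}
\item[(P1)] Under every policy, $\|D(t)\|_1\le R$, and $\alpha\cdot D(t)\le h_t(\alpha)$ for all $\alpha\in\RN$.
\item[(P2)] The function $h_t$ is nonnegative and positively homogeneous, and $|h_t(\alpha)-h_t(\beta)|\le R\|\alpha-\beta\|$.
\item[(P3)] Under the $w$-rule, $w(X(t-1))\cdot D(t)\ge h_t(w(X(t-1)))-Rw(R)$.
\end{itemize}
The first two are immediate. The third holds because only queues shorter than $R$ can leave service unused.

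\section{Background}\label{back}
\subsection{Strong Stability and Higher Moments}
\begin{defin}
Let $p>0$. A process $X$ is \emph{$p$-stable} if
\[
\limsup_{H\to\infty}\frac1H\sum_{t=1}^HE\|X(t)\|^p<\infty .
\]
The \emph{$p$-stability region} $\Lambda_p$ of a channel is the closure of the set of $\lambda$ such that some policy is $p$-stable for some i.i.d.\ arrival process with mean $\lambda$ and finite $(p+1)$th moments.
\end{defin}

The case $p=1$ is strong stability as used in \cite{GNT,HLL}. Our theorems allow a wider class of arrivals. For $\lambda\in\RN$ and $\epsilon>0$, let
\[
\Delta^\epsilon(t)=\max_{0\le s\le t}\Big(\Big\|\sum_{u=s+1}^t(A(u)-\lambda)\Big\|-\epsilon(t-s)\Big).
\]
\begin{defin}
The arrivals are \emph{$p$-tame with rate $\lambda$} if $\sup_tE[\Delta^\epsilon(t)^p]<\infty$ for every $\epsilon>0$.
\end{defin}

The Kiefer--Wolfowitz theorem \cite[Theorem X.2.1]{Asm} says that the supremum of a random walk with negative drift has a finite $p$th moment if its increments have a finite $(p+1)$th moment. Applied to the increments $\pm(A_n(t)-\lambda_n)-\epsilon$, it shows that i.i.d.\ arrivals with mean $\lambda$ and finite $(p+1)$th moments are $p$-tame.

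We use two further standard facts. First, there is a constant $c_p$ such that every random variable $Y\ge0$ satisfies
\begin{equation}\label{mom}
c_p^{-1}\sum_{T\ge1}T^{p-1}\Pr(Y>T)\le E[Y^p]\le c_p\Big(1+\sum_{T\ge1}T^{p-1}\Pr(Y>T)\Big).
\end{equation}
Second, a concatenation of i.i.d.\ random words (\emph{epochs}) of finite mean length has a stationary ergodic version, whose time averages are given by the renewal reward formula \cite[Chapter VI]{Asm}.

\subsection{The Normals of the Stability Polytope}
Given $\alpha\in\RN$, form a graph on its support by joining $i$ and $j$ when $m\alpha_i=m'\alpha_j$ for some $m,m'\in\{1,\dots,M\}$. Let $\Vh$ be the set of $\alpha$ with $\|\alpha\|_1=1$ whose graph is connected. Up to normalization, this is the set introduced in \cite{HLL}. It is finite, since a spanning tree and the ratios along its edges determine $\alpha$. For $M=1$ it consists of the vectors $1_Q/|Q|$. We need the facet lemma of \cite{HLL} in the following form, which does not involve any channel law.

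\begin{lem}\label{rays}
For every $\alpha\in\RN$ there are numbers $c_\beta\ge0$, $\beta\in\Vh$, such that $\alpha=\sum_\beta c_\beta\beta$ and $h(C,\alpha)=\sum_\beta c_\beta h(C,\beta)$ for every channel matrix $C$.
\end{lem}
\begin{IEEEproof}
The hyperplanes $m\alpha_i=m'\alpha_j$, $i\ne j$, divide $\RN$ into finitely many closed pointed cones. On each of them every function $h(C,\cdot)$ is linear. It suffices to show that a generator $\beta$ of an extreme ray of such a cone has a connected graph. If it does not, multiply the entries of one component by $1+\delta$ or by $1-\delta$. For small $\delta$, both vectors lie on all the dividing and coordinate hyperplanes that contain $\beta$, and on the same side as $\beta$ of the others. So they lie in the cone. They are not proportional to $\beta$ and their midpoint is $\beta$, which is a contradiction.
\end{IEEEproof}

For a law $\nu$ on channel matrices, let $\bar h_\nu(\alpha)=\sum_C\nu(C)h(C,\alpha)$. We define
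\[
\PP(\nu)=\{\lambda\in\RN:\alpha\cdot\lambda\le\bar h_\nu(\alpha),\ \alpha\in\Vh\},\qquad
\PP_p=\{\lambda\in\RN:\alpha\cdot\lambda\le b_p(\alpha),\ \alpha\in\Vh\}.
\]
Thus $\PP(\pi)$ is the polytope (\ref{old}). Write $S_T(\alpha)=\sum_{t=1}^Th_t(\alpha)$. If the series in (\ref{bp}) converges, then $\liminf_T\Pr(S_T(\alpha)<rT)=0$, which forces $r\le\bar h_\pi(\alpha)$. Hence $b_p\le\bar h_\pi$ and $\PP_p\subseteq\PP(\pi)$. For an i.i.d.\ channel, Hoeffding's inequality gives equality.

\subsection{Single-Server Queues and Outage}
Each $\alpha\in\Vh$ defines a single-server queue with input $\alpha\cdot A(t)+\epsilon$ and service $h_t(\alpha)$. Its content and the largest such content are
\[
W_\alpha^\epsilon(t)=\max_{0\le s\le t}\sum_{u=s+1}^t\big(\alpha\cdot A(u)+\epsilon-h_u(\alpha)\big),\qquad
W^\epsilon(t)=\max_{\alpha\in\Vh}W^\epsilon_\alpha(t).
\]
In Lemma~\ref{rays} we have $\sum_\beta c_\beta=\|\alpha\|_1$. Therefore, for \emph{all} $\alpha\in\RN$ and $0\le s\le t$,
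\begin{equation}\label{window}
\sum_{u=s+1}^t\big(\alpha\cdot A(u)-h_u(\alpha)\big)\le\|\alpha\|_1\big(W^\epsilon(t)-\epsilon(t-s)\big).
\end{equation}
Finally, for a given $\lambda$ and $\delta\in\mathbb{R}$, we define the \emph{outage probability}
\[
O_T(\delta)=\Pr\big(S_T(\alpha)<(\alpha\cdot\lambda+\delta)T\text{ for some }\alpha\in\Vh\big).
\]
If $\hat\pi_T$ is the empirical law of $C(1),\dots,C(T)$, then $O_T(0)=\Pr(\lambda\notin\PP(\hat\pi_T))$.

\section{Necessary and Sufficient Conditions for the Stability of MQMS Systems with Memory}\label{main}
\subsection{Necessary Conditions}
By (\ref{dyn}) and (P1), $\alpha\cdot X(t)\ge W^0_\alpha(t)$. Hence every policy satisfies
\begin{equation}\label{low}
\|X(t)\|\ge W^0(t).
\end{equation}

\begin{lem}\label{lowtail}
Let the channel be stationary. For every policy, every $\epsilon>0$ and all $t\ge T$,
\[
O_T(-3\epsilon)\le\Pr(\|X(t)\|>\epsilon T)+\Pr(\Delta^\epsilon(t)>\epsilon T).
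\]
\end{lem}
\begin{IEEEproof}
With probability $O_T(-3\epsilon)$, some $\alpha\in\Vh$ has $\sum_{u=t-T+1}^th_u(\alpha)<(\alpha\cdot\lambda-3\epsilon)T$. If also $\Delta^\epsilon(t)\le\epsilon T$, the sum of $\alpha\cdot A(u)$ over the same slots is at least $(\alpha\cdot\lambda-2\epsilon)T$. Then $W^0(t)>\epsilon T$, and (\ref{low}) applies.
\end{IEEEproof}

\begin{theor}\label{nec}
Let the channel be stationary and the arrivals $p$-tame with rate $\lambda$. If $\lambda\notin\PP_p$, then $E\|X(t)\|^p\to\infty$ under every policy.
\end{theor}
\begin{IEEEproof}
Choose $\alpha\in\Vh$ and $\epsilon>0$ with $\alpha\cdot\lambda-3\epsilon>b_p(\alpha)$. Then $\sum_TT^{p-1}O_T(-3\epsilon)=\infty$. By Lemma~\ref{lowtail} and (\ref{mom}),
\[
\sum_{T\le t}T^{p-1}O_T(-3\epsilon)\le c_p\epsilon^{-p}\big(E\|X(t)\|^p+E[\Delta^\epsilon(t)^p]\big),
\]
and the last expectation is bounded in $t$.
\end{IEEEproof}

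\subsection{Sufficient Conditions}
\begin{defin}
A weight function $w$ is \emph{regular} if
\begin{align}
&\lim_{\eta\downarrow0}\ \limsup_{x\to\infty}\frac{w((1+\eta)x)}{w(x)}=1,\tag{R1}\\
&\liminf_{x\to\infty}\frac{w(ax)}{w(x)}>1\quad\text{for some }a>1.\tag{R2}
\end{align}
\end{defin}

These conditions are known in the theory of regular variation as intermediate regular variation and positive increase. Every power $x^\sigma$ with $\sigma>0$ is regular.

\begin{lem}\label{reg}
Let $w$ be regular and $\zeta>0$. There are $B\ge1$, $\eta\in(0,1)$ and $m_0$ such that, for all $m\ge m_0$, we have $w(2Nm)\le Bw(m)$ and
\[
|w(y)-w(y')|\le\zeta w(m)\quad\text{whenever } y,y'\in[0,2m]\text{ and }|y-y'|\le\eta m .
\]
\end{lem}
\begin{IEEEproof}
By (R1), some $\eta_0>0$ satisfies $w((1+\eta_0)x)\le2w(x)$ for large $x$. Iterating this gives $B$. Iterating (R2) gives $\kappa\in(0,1)$ with $w(2\kappa m)\le\zeta w(m)$ for large $m$. Let $\eta\le\kappa$ and $y\le y'\le y+\eta m$. If $y\le\kappa m$, then $w(y')\le\zeta w(m)$. Otherwise (R1) gives $w(y')\le w((1+\eta/\kappa)y)\le(1+\zeta/B)w(y)$ for small $\eta$ and large $m$, and we conclude from $w(y)\le Bw(m)$.
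\end{IEEEproof}

Let $F(y)=\int_0^yw(z)\,dz$. This function is convex and strictly increasing, and $w(y)$ is a subgradient at $y$. Our Lyapunov function on $\RN$ is
\[
\Psi(y)=F^{-1}\Big(\sum_nF(y_n)\Big).
\]
It is nondecreasing and $\Psi(y)\ge\|y\|$. For $a\ge0$, convexity gives $F(\Psi(y)+a)-F(\Psi(y))\ge F(y_n+a)-F(y_n)$, that is, $\Psi(y+ae_n)\le\Psi(y)+a$. Consequently
\begin{equation}\label{lip}
|\Psi(y)-\Psi(y')|\le N\|y-y'\|,\qquad\|y\|\le\Psi(y)\le N\|y\|.
\end{equation}

Fix $\epsilon\in(0,1]$ and a level $x\ge1$, and put $L=\lceil2x/\epsilon\rceil$, so that $x\le L\le3x/\epsilon$. Call a time $t$ \emph{calm} if $W^\epsilon(t)\le x$. Time $0$ is calm. If $t$ is calm, then (\ref{window}) with $\alpha=e_n$ shows that queue $n$ receives at most $R(t-s)+x$ during $(s,t]$. Together with (P1), this gives
\begin{equation}\label{move}
\|X(u)-X(u')\|\le3R\max(t-s,L)\qquad\text{for } s\le u,u'\le t .
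\end{equation}
The next lemma freezes the weights over a window, as in the multi-slot drift arguments of \cite{GNT,ESP,Neely}. Here the window is proportional to the level $x$, and the constants do not depend on $x$.

\begin{lem}\label{drift}
Let $w$ be regular. There are $c_1>0$ and $\gamma\in(0,1]$, depending only on $N,R,w,\epsilon$, such that the following holds under the $w$-rule. If $t$ is calm, $L\le t-s\le2L$ and $\Psi(X(s))\ge c_1L$, then
\[
\Psi(X(t))\le\Psi(X(s))-\gamma(t-s).
\]
\end{lem}
\begin{IEEEproof}
Apply Lemma~\ref{reg} with $\zeta=\epsilon/(16R)$, and put $c_1=N\max(m_0,6R/\eta)$. Let $\ell=t-s$, $m=\|X(s)\|$ and $\alpha=w(X(t))$. Then $m\ge m_0$ and $6RL\le\eta m$. By (\ref{move}) and Lemma~\ref{reg},
\[
\|w(X(u))-\alpha\|\le\zeta w(m)\ \ (s\le u\le t),\qquad w(R)\le\zeta w(m),\qquad\|\alpha\|_1\ge(1-\zeta)w(m).
\]
Using (P1), (P3) and (P2) in turn, we get $\alpha\cdot D(u)\ge h_u(\alpha)-3R\zeta w(m)$ for $s<u\le t$. Put $v=\Psi(X(s))$ and $v'=\Psi(X(t))$. Convexity, (\ref{window}) and $x\le\epsilon\ell/2$ give
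\[
F(v')-F(v)\le\alpha\cdot(X(t)-X(s))\le-\tfrac12\|\alpha\|_1\epsilon\ell+3R\zeta w(m)\ell\le-\tfrac14\epsilon w(m)\ell .
\]
Thus $v'<v$, and $F(v)-F(v')\le w(v)(v-v')\le Bw(m)(v-v')$. The claim follows with $\gamma=\epsilon/(4B)$.
\end{IEEEproof}

We can now prove a converse to (\ref{low}). It involves no probability and no bound on the arrivals.

\begin{theor}\label{path}
Let $w$ be regular and $\epsilon\in(0,1]$. There is a constant $c=c(N,R,w,\epsilon)$ such that under the $w$-rule, for every arrival and channel sequence, every horizon $H$ and every $x\ge1$,
\begin{equation}\label{weak}
\#\{t\le H:\|X(t)\|>cx\}\le c\,\#\{t\le H:W^\epsilon(t)>x\}.
\end{equation}
For MW one can take $c=O(N^2R^2/\epsilon^2)$.
\end{theor}
\begin{IEEEproof}
The slots after the last calm time are all counted on the right of (\ref{weak}). Since we will have $c\ge1$, we may assume that $H$ is calm. Let $n_0$ be the number of times up to $H$ that are not calm.

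We divide time into intervals, going backwards from $H$. Given a calm time $t\ge L$, let $s$ be the last calm time with $s\le t-L$, record the interval $(s,t]$, and continue from $s$. The procedure stops at a calm time $t_0<L$. Put $G=3NR$. By (\ref{lip}) and (\ref{move}), $\Psi(X)\le GL$ on $[0,t_0]$, and $\Psi(X)$ varies by at most $G\ell$ over a recorded interval of length $\ell$.

Call a recorded interval \emph{short} if $\ell\le2L$ and \emph{long} otherwise. None of the times $s+1,\dots,t-L$ is calm, so the long intervals have total length at most $2n_0$.

Consider $U=(\Psi(X)-(c_1+2G)L)^+$, which vanishes at $t_0$. Over a long interval, $U$ grows by at most $G\ell$. Over a short interval it does not grow. Indeed, either $\Psi(X(s))<c_1L$, in which case $U(t)=0$, or Lemma~\ref{drift} applies. Moreover, a short interval with $U(s)\ge2L$ lowers $U$ by at least $\gamma\ell$. Since $U\ge0$, intervals of this last kind have total length at most $2Gn_0/\gamma$.

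On $[0,t_0]$ and on all the other short intervals, $\|X\|\le\Psi(X)\le(c_1+4G+2)L$. Hence (\ref{weak}) holds with
\[
c=\max\{3(c_1+4G+2)/\epsilon,\ 2+2G/\gamma\}.
\]
For MW, Lemma~\ref{reg} holds with $\eta=\zeta$, $B=2N$ and $m_0=1$, which gives the stated order.
\end{IEEEproof}

\begin{cor}\label{general}
Let the arrival and channel processes be arbitrary. If some policy is $p$-stable, then every $W^0_\alpha$, $\alpha\in\Vh$, is $p$-stable. If, for some $\epsilon\in(0,1]$, every $W^\epsilon_\alpha$, $\alpha\in\Vh$, is $p$-stable, then the $w$-rule is $p$-stable for every regular $w$.
\end{cor}
\begin{IEEEproof}
The first claim is (\ref{low}). Integrating (\ref{weak}) against $px^{p-1}dx$ over $x\ge1$ gives $\sum_{t=1}^H(\|X(t)\|/c)^p\le H+c\sum_{t=1}^HW^\epsilon(t)^p$, which proves the second.
\end{IEEEproof}

For stationary channels, Theorem~\ref{path} yields the counterpart of Lemma~\ref{lowtail}.

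\begin{lem}\label{uptail}
Let the channel be stationary, $w$ regular and $\epsilon\in(0,1]$. There is $c'=c'(N,R,w,\lambda,\epsilon)$ such that under the $w$-rule, for all integers $H,T\ge1$,
\[
\frac1H\sum_{t=1}^H\Pr(\|X(t)\|>c'T)\le c'\,O_T(3\epsilon)+\frac{c'}H\sum_{t=1}^H\Pr(\Delta^\epsilon(t)>T).
\]
\end{lem}
\begin{IEEEproof}
We have $W^\epsilon(t)\le\Delta^\epsilon(t)+Z(t)$, where
\[
Z(t)=\max_{\alpha\in\Vh}\ \max_{0\le s\le t}\sum_{u=s+1}^t\big(\alpha\cdot\lambda+2\epsilon-h_u(\alpha)\big).
\]
The process $Z$ grows by at most $r=\|\lambda\|+2\epsilon$ per slot. Divide time into blocks of length $T$. Call a block \emph{bad} if the event defining $O_T(3\epsilon)$ occurs for its slots, and \emph{good} otherwise. Over a good block $(s,s+T]$,
\[
Z(s+T)\le\max\{Z(s)-\epsilon T,\ rT\}.
\]
So $(Z-rT)^+$ grows by at most $rT$ over a bad block and does not grow over a good block. It falls by at least $\epsilon T$ over a good block that starts with $Z\ge(r+\epsilon)T$. Among the first $\lceil H/T\rceil$ blocks, the number of this last kind is therefore at most $r/\epsilon$ times the number of bad blocks. On the other good blocks, $Z\le(2r+\epsilon)T$. For $H\ge T$, taking expectations gives
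\[
\frac1H\sum_{t=1}^H\Pr\big(Z(t)>(2r+\epsilon)T\big)\le2(1+r/\epsilon)\,O_T(3\epsilon).
\]
For $H<T$ the left side is zero. Now take expectations in (\ref{weak}) with $x=(2r+\epsilon+1)T$.
\end{IEEEproof}

Lemmas~\ref{lowtail} and \ref{uptail} say that, up to constants, a small change of load and the fluctuations of the arrivals, the best possible tail of the backlog at level $T$ is the outage probability over $T$ slots.

\begin{theor}\label{suf}
Let the channel be stationary and the arrivals $p$-tame with rate $\lambda$. If
\begin{equation}\label{strict}
\alpha\cdot\lambda<b_p(\alpha)\qquad\text{for all }\alpha\in\Vh,
\end{equation}
then the $w$-rule is $p$-stable for every regular $w$. In particular, MW is $p$-stable.
\end{theor}
\begin{IEEEproof}
Choose $\epsilon\in(0,1]$ with $\alpha\cdot\lambda+3\epsilon<b_p(\alpha)$ for all $\alpha\in\Vh$. Since $\Vh$ is finite, $\sum_TT^{p-1}O_T(3\epsilon)<\infty$. Multiply the bound of Lemma~\ref{uptail} by $T^{p-1}$ and sum over $T$. By (\ref{mom}) and tameness, $\frac1H\sum_{t=1}^HE\|X(t)\|^p$ is bounded in $H$.
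\end{IEEEproof}

\begin{cor}\label{region}
For every stationary channel and every $p>0$, $\Lambda_p=\PP_p$.
\end{cor}
\begin{IEEEproof}
Theorem~\ref{nec} gives $\Lambda_p\subseteq\PP_p$. Let $\lambda\in\PP_p$ and $0<\theta<1$, and take any i.i.d.\ arrivals with mean $\theta\lambda$ and finite $(p+1)$th moments. Queues with $\lambda_n=0$ stay empty and can be deleted. The others have $b_p(e_n)\ge\lambda_n>0$. Since $h_t(\alpha)\ge\alpha_nh_t(e_n)$, every $\alpha\in\Vh$ supported on them has $b_p(\alpha)>0$. So $\theta\lambda$ satisfies (\ref{strict}) in the reduced system, and MW is $p$-stable. Let $\theta\uparrow1$.
\end{IEEEproof}

\subsection{Necessary Conditions on the Weights}
Regularity cannot be relaxed in Theorem~\ref{suf}. A weight that fails (R1) reacts too strongly to small differences between long queues. A weight that fails (R2) does not react to large ones. In both cases the rule cannot exploit slow variations of the channel.

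\begin{theor}\label{weights}
Let $p>0$, and let $w$ be a weight function that is not regular. There is a system with two queues, one server, a stationary ergodic channel and constant integer arrivals $\lambda$ satisfying (\ref{strict}), in which the $w$-rule is not $p$-stable, however ties are broken.
\end{theor}
\begin{IEEEproof}
\emph{Step 1: the system.} The channel has three states $\mathsf0=(0,0)$, $\mathsf a$ and $\mathsf b$. There are sequences $x_j\to\infty$ and $\eta_j\to0$ for which one of the following holds.
\begin{itemize}
\item[(i)] (R1) fails, and $w((1+\eta_j)x_j)\ge\theta w(x_j)$ for a fixed $\theta>1$. Take $M=2m+1\ge9$ with $M/(M-4)<\theta$. Put $\mathsf a=(M,M-4)$, $\mathsf b=(M-4,M)$ and $\lambda=(m,m)$.
\item[(ii)] (R2) fails, and $5w(x_j)<8w(\eta_jx_j)$. Put $M=8$, $\mathsf a=(8,0)$, $\mathsf b=(8,5)$ and $\lambda=(3,2)$.
\end{itemize}
Let $\tau_j=\lceil2\eta_jx_j\rceil+4M$, so that $\tau_j/x_j\to0$. Passing to a subsequence, we may assume that all $x_j$ and $x_j/\tau_j$ are large and that $\sum_j(\tau_j/x_j)^p<\infty$. Dropping the index, an epoch of type $j$ is the word
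\[
\mathsf0^{\lceil x\rceil+\tau}\ (\mathsf a^\tau\mathsf b^\tau)^{\lceil x^{p+1}\rceil}\ (\mathsf{ab})^{4M\tau}.
\]
Denote its length by $T_j$. The middle part occupies at least half of it. Choose the types independently with probabilities proportional to $1/(T_jx_j^p)$. The mean epoch length is finite, and in the stationary version type $j$ occupies a fraction of time proportional to $x_j^{-p}$.

\emph{Step 2: condition (\ref{strict}) holds.} Increase both arrival rates by $1/4$, and serve queue~1 in state $\mathsf a$ and queue~2 in state $\mathsf b$. Over a word $\mathsf a^\sigma\mathsf b^\sigma$, a queue of length $y$ ends with at most $\max\{y-\sigma/2,\,2M\sigma\}$. Start an epoch with both queues equal to $2M$. They are $O(x)$ during the first $O(x)$ slots and $O(\tau)$ afterwards, and they end the epoch with at most $2M$. The sum of $\|X\|^p$ over the epoch is thus $O(x_j^{p+1}+T_j\tau_j^p)=O(T_j\tau_j^p)$.

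By monotonicity of (\ref{dyn}), the true queues under this policy are dominated by the stationary process that restarts from $(2M,2M)$ in every epoch. Its $p$th moment is $O(\sum_jx_j^{-p}\tau_j^p)$, which is finite. By Theorem~\ref{nec}, $\lambda+(\frac14,\frac14)\in\PP_p$, and (\ref{strict}) follows.

\emph{Step 3: the $w$-rule is trapped.} We claim that, with arrivals $\lambda$ and from any state at the start of an epoch, $\|X\|\ge x/2$ throughout the middle part. Each type then contributes at least the same positive constant to the time average of $E\|X\|^p$, which proves the theorem. Note that both queues are at least $x+\tau$ when the middle part begins.

In case (i), put $Y_n=X_n-x+M$ and $Y=Y_1+Y_2$. Suppose that $Y\ge\tau/2$ and $X_n\le x$. Then the other queue is at least $(1+\eta)x$, and since $\theta(M-4)>M$, queue $n$ is not served. Hence, as long as $Y\ge\tau/2$, only queues longer than $x$ are served, no service is unused, and $Y_1,Y_2$ stay nonnegative.

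Consider a phase $\mathsf a^\tau$ or $\mathsf b^\tau$ that starts with $Y_1,Y_2\ge0$ and $Y=y\ge\tau$. Suppose that $Y\ge\tau/2$ at the start of each of its first $t$ slots. Let $e$ of these slots serve the queue whose rate is $M$. The value $Y_n$ of that queue is still nonnegative, so $Me\le y+mt$. After $t$ slots,
\[
Y=y+2mt-(M-4)t-4e\ge\Big(1-\frac4M\Big)y+\Big(3-\frac{4m}M\Big)t\ge\frac y2+t .
\]
By induction, $Y\ge\tau/2$ throughout the phase and $Y\ge\tau$ at its end. Thus both queues stay at or above $x-M$ throughout the middle part.

In case (ii), consider a period $\mathsf a^\tau\mathsf b^\tau$ that starts with $X_2\le x-4\tau$. Then $X_2\le x$ during the period. So queue~2 receives service only in slots of state $\mathsf b$ that start with $X_1<\eta x$. Suppose it is served in $e\ge1$ such slots, the last being slot $t$ of the phase $\mathsf b^\tau$. At the start of that slot,
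\[
\eta x>X_1\ge3(t-1)-8(t-e).
\]
Hence $8e<5\tau+\eta x+3\le6\tau$. Queue~2 loses at most $5e<4\tau$ packets and receives $4\tau$, so it does not decrease over the period. Within any period it falls by at most $5\tau$. Therefore $X_2\ge x-9\tau$ at the start of every period, and $X_2\ge x-14\tau$ throughout the middle part. This proves the claim.
\end{IEEEproof}

\subsection{Fluid Model Systems and Multihop Networks}
In the \emph{fluid model}, the rates $C_{n,k}(t)$ are real numbers in $[0,M]$, and we take $\Vh$ to be the whole simplex $\{\alpha\in\RN:\|\alpha\|_1=1\}$.

In a \emph{multihop network} \cite{TE92,GNT}, the channel has finitely many states. In each state the scheduler picks an array $(\mu_{ij})$ from a finite set of nonnegative arrays that is closed under replacing entries by zero. It then moves $\mu_{ij}$ packets from queue $i$ to queue $j$, where $j=0$ is the exit. A queue with too few packets sends all that it has, within these rates. We put
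\[
h_t(\alpha)=\max_\mu\sum_{i,j}\mu_{ij}(\alpha_i-\alpha_j),\qquad\alpha_0=0 .
\]
The $w$-rule picks a maximizer for $\alpha=w(X(t-1))$. For $w(x)=x$ this is backpressure. The finitely many possible functions $h_t$ are linear on the cones of a common polyhedral subdivision of $\RN$, and we take $\Vh$ to be the set of its normalized extreme rays. This finite set does not depend on the channel statistics.

\begin{theor}
With these definitions, Theorems~\ref{nec}, \ref{path} and \ref{suf} hold for the fluid model and for multihop networks. In the latter case $R=\max\{1,\,2\max_\mu\sum_{i,j}\mu_{ij}\}$, the maximum being over all states.
\end{theor}
\begin{IEEEproof}
The proofs used only $X(t)=X(t-1)-D(t)+A(t)\ge0$, properties (P1)--(P3), inequality (\ref{window}) and, in Theorem~\ref{suf}, the finiteness of $\Vh$.

For a network, let $D(t)$ be outflow minus internal inflow. Then $\|D(t)\|_1\le R$ and $\alpha\cdot D(t)\le\sum\mu_{ij}(\alpha_i-\alpha_j)^+\le h_t(\alpha)$, which is (P1). Property (P2) is clear. A transfer falls short only when $X_i<R$, and then each missing packet costs at most $w(R)$ in weight, which gives (P3). Lemma~\ref{rays}, and so (\ref{window}), holds by the choice of $\Vh$.

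For the fluid model, (P1)--(P3) are unchanged and (\ref{window}) holds by homogeneity. By (P2), $b_p$ is continuous on the simplex. So (\ref{strict}) gives $\epsilon\in(0,1]$ with $\alpha\cdot\lambda+4\epsilon<b_p(\alpha)$ everywhere on it. Summing over a finite net of mesh $\epsilon/(R+\|\lambda\|_1)$, we get $O_T(3\epsilon)\le\sum_\beta\Pr(S_T(\beta)<(\beta\cdot\lambda+4\epsilon)T)$. Hence $\sum_TT^{p-1}O_T(3\epsilon)<\infty$, as required.
\end{IEEEproof}

\section{Stability Regions of Channels with Memory}\label{memory}
We return to MQMS systems with rates $0,\dots,M$.

\subsection{The Polytopes That Occur}
Call a law $\nu$ \emph{$p$-frequent} if $\sum_TT^{p-1}\Pr(\hat\pi_T\in\mathcal U)=\infty$ for every neighborhood $\mathcal U$ of $\nu$. The set $\mathcal F_p$ of such laws is closed. It is nonempty because the set of all laws is compact and $\sum_TT^{p-1}=\infty$.

\begin{lem}\label{freq}
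For a stationary channel, $b_p(\alpha)=\min_{\nu\in\mathcal F_p}\bar h_\nu(\alpha)$. Hence $\Lambda_p=\bigcap_{\nu\in\mathcal F_p}\PP(\nu)$.
\end{lem}
\begin{IEEEproof}
We have $S_T(\alpha)/T=\bar h_{\hat\pi_T}(\alpha)$. If $r$ exceeds the minimum, then $\{\nu:\bar h_\nu(\alpha)<r\}$ is a neighborhood of a $p$-frequent law, and the series in (\ref{bp}) diverges. If $r$ is below the minimum, the compact set $\{\nu:\bar h_\nu(\alpha)\le r\}$ is covered by finitely many neighborhoods whose series converge.
\end{IEEEproof}

\begin{theor}\label{real}
Let $p>0$, and let $\pi$ give positive probability to every channel matrix. A set is the $p$-stability region of a stationary channel with one-slot law $\pi$ if and only if it equals
\[
\PP(\pi)\cap\PP(\nu_1)\cap\dots\cap\PP(\nu_J)
\]
for some laws $\nu_1,\dots,\nu_J$. The channel can be taken to be ergodic.
\end{theor}
\begin{IEEEproof}
For the ``only if'' part, take one minimizer in Lemma~\ref{freq} for each $\alpha\in\Vh$, and recall that $\PP_p\subseteq\PP(\pi)$.

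Conversely, choose $\delta\in(0,1)$ so small that $\pi=(1-\delta)\pi'+\frac\delta J\sum_j\nu_j$ for a law $\pi'$. An ordinary epoch is one slot with law $\pi'$. An epoch of type $j$ has a random length $\ell$ with $\Pr(\ell>t)\asymp t^{-1-p}$, and its slots are i.i.d.\ with law $\nu_j$. Choose the epoch probabilities so that each type $j$ occupies a fraction $\delta/J$ of the time. The stationary version is ergodic and has one-slot law $\pi$.

Slots $1,\dots,T$ lie in a single epoch of type $j$ with probability $\asymp T^{-p}$. By the law of large numbers, $\nu_j$ is $p$-frequent. Hence $b_p(\alpha)\le b:=\min\{\bar h_\pi(\alpha),\min_j\bar h_{\nu_j}(\alpha)\}$.

For the reverse inequality, let $0\le r<r'<b$. Let $m_t$ be the conditional mean of $h_t(\alpha)$ given the types and positions of the epochs. Let $\xi_i$ be the sum of $m_t-r'$ over the $i$th epoch after the one containing slot~1. The $\xi_i$ are i.i.d., and their mean is positive because $\bar h_\pi(\alpha)>r'$. Only ordinary slots can have $m_t<r'$. Thus $\xi_i\ge-R$, and
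\[
\sum_{t=1}^T(m_t-r')\ge-R+\inf_{k\ge0}\sum_{i=1}^k\xi_i .
\]
The infimum has an exponential lower tail, since $E[e^{-\theta\xi_1}]<1$ for small $\theta>0$. Hoeffding's inequality applies conditionally to $\sum_t(h_t(\alpha)-m_t)$. If $S_T(\alpha)<rT$, one of these two sums is below $-(r'-r)T/2$. So this event has exponentially small probability, and $b_p(\alpha)=b$.
\end{IEEEproof}

\begin{cor}
For ON-OFF channels ($M=1$) with a one-slot law $\pi$ of full support, the possible regions $\Lambda_p$ are exactly the sets
\[
\Big\{\lambda\in\RN:\sum_{n\in Q}\lambda_n\le\beta_Q\text{ for all }Q\ne\varnothing\Big\},\qquad0\le\beta_Q\le\bar h_\pi(1_Q).
\]
\end{cor}
\begin{IEEEproof}
Every region has this form by Corollary~\ref{region}. Conversely, let $\nu_Q$ turn all links ON with probability $\beta_Q/K$, and otherwise turn ON exactly the links of the queues outside $Q$. Then $\PP(\nu_Q)=\{\lambda\in\RN:1_Q\cdot\lambda\le\beta_Q,\ \|\lambda\|_1\le K\}$, and Theorem~\ref{real} applies.
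\end{IEEEproof}

The polytope (\ref{old}) is obtained in \cite{HLL} from policies that look only at the current channel. With memory, such policies can lose a factor $N$ of the throughput.

\emph{Example:} Let $K=M=1$ and let $\pi$ be uniform. Use the construction above with the $N$ laws $\nu_{\{n\}}$ and $\beta_{\{n\}}=1/(2N)$. Then $\Lambda_p=[0,1/(2N)]^N$, so MW supports a total rate arbitrarily close to $1/2$. Now consider a policy that draws each allocation independently from a fixed law depending only on $C(t)$. Say that it serves queue $n$ with probability $\phi_n$ when all links are ON. Queue $n$ then sees a stationary ON-OFF channel whose mean in epochs of type $n$ is $\phi_n/(2N)$. By Theorem~\ref{nec}, $p$-stability requires $\lambda_n\le\phi_n/(2N)$. The total rate is therefore at most $1/(2N)$.

\subsection{Gaussian Fading}\label{gauss}
Let $C(t)=q(\Gamma(t))$, where $\Gamma$ is a stationary Gaussian process in $\mathbb{R}^d$ and the measurable map $q$ is almost surely continuous at $\Gamma(0)$. Let $\rho(t)$ be the operator norm of the covariance between $\Gamma(0)$ and $\Gamma(t)$.

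\begin{theor}\label{gaussth}
If $\rho(t)=o(1/\log t)$, then $\Lambda_p=\PP(\pi)$ for every $p>0$. This fails in general if only $\rho(t)=O(1/\log t)$.
\end{theor}
\begin{IEEEproof}
We use Gaussian concentration \cite[Theorem 5.6]{BLM}: a $\sigma$-Lipschitz function of a standard Gaussian vector is more than $\epsilon$ below its mean with probability at most $\exp(-\epsilon^2/2\sigma^2)$.

Fix $\alpha\in\Vh$ and $\epsilon>0$, and let $f=h(q(\cdot),\alpha)$. The $k$-Lipschitz functions $f_k(y)=\inf_z\{f(z)+k\|y-z\|_2\}$ are at most $f$, and they increase to $f$ at its continuity points. Choose $k$ with $Ef_k(\Gamma(0))\ge\bar h_\pi(\alpha)-\epsilon$. The covariance matrix of $(\Gamma(1),\dots,\Gamma(T))$ has norm at most $v_T=2\sum_{t=0}^{T-1}\rho(t)=o(T/\log T)$. So $\frac1T\sum_tf_k(\Gamma(t))$ is a $k\sqrt{v_T/T}$-Lipschitz function of a standard Gaussian vector, and
\[
\Pr\big(S_T(\alpha)<(\bar h_\pi(\alpha)-2\epsilon)T\big)\le\exp\big(-\epsilon^2T/(2k^2v_T)\big).
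\]
This decays faster than every power of $T$, so $b_p(\alpha)=\bar h_\pi(\alpha)$.

For the second claim, let $N=K=M=1$ and $C(t)=1\{\Gamma(t)>0\}$, where $\Gamma$ is scalar and centered with covariance $\rho(t)=1/\log(e+|t|)$. Both $\rho(t)$ and $(\rho(t)-\rho(T))^+$ are even, convex on $[0,\infty)$ and tend to zero. By P\'olya's criterion they are covariance functions. Hence on slots $1,\dots,T$ we may write $\Gamma(t)=\sqrt{\rho(T)}\,\xi+\Gamma'(t)$, where $\xi$ is standard normal and $\Gamma'$ is an independent centered Gaussian process of variance at most one.

Let $0<a<\sqrt{2p}$, and let $\Phi$ be the standard normal distribution function. The event $\sqrt{\rho(T)}\,\xi\le-a$ has probability $T^{-a^2/2+o(1)}$. Given this event, $S_T(1)$ has mean at most $\Phi(-a)T$. For $r>\Phi(-a)$, Markov's inequality shows that $S_T(1)<rT$ has conditional probability at least $1-\Phi(-a)/r$. So the series in (\ref{bp}) diverges, and $b_p(1)\le\Phi(-\sqrt{2p})<1/2=\bar h_\pi(1)$.
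\end{IEEEproof}

Since $\Phi(-\sqrt2)<0.08$, this is the example announced in the Introduction. The condition $o(1/\log t)$ is Berman's condition from the theory of Gaussian extremes \cite{Berman}, and the decomposition in the second part is borrowed from \cite{MY}. The first part covers quantized Rayleigh fading in Clarke's model \cite{Clarke}, where the covariance is a Bessel function that decays like $t^{-1/2}$. For that non-Markov model, the polytope of \cite{HLL} is the $p$-stability region for every $p$.

\subsection{Heavy-Tailed Blockage}
Let an i.i.d.\ channel be exposed to finitely many \emph{blockers}. Blocker $j$ has i.i.d.\ integer marks $\ell_j(s)\ge0$, $s\in\mathbb{Z}$, with $\Pr(\ell_j(s)>t)\asymp t^{-1-\kappa_j}$ and $\kappa_j>0$. It is active on the union of the intervals $[s,s+\ell_j(s))$, and while active it sets the rates of a fixed set of links to zero. The blockers and the underlying channel are mutually independent. For a set $\mathcal B$ of blockers, put $\kappa(\mathcal B)=\sum_{j\in\mathcal B}\kappa_j$. Let $\pi_{\mathcal B}$ be the one-slot law of the channel when the blockers in $\mathcal B$ are forced to be active.

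\begin{theor}
For this channel, $\Lambda_p=\bigcap_{\mathcal B:\,\kappa(\mathcal B)\le p}\PP(\pi_{\mathcal B})$.
\end{theor}
\begin{IEEEproof}
Fix $\alpha\in\Vh$. The events $\ell_j(-s)>T+s$, $0\le s<T$, are independent, and each makes blocker $j$ active on all of $1,\dots,T$. So all blockers in $\mathcal B$ are active on these slots with probability at least a constant times $T^{-\kappa(\mathcal B)}$. The channel with $\mathcal B$ forced is ergodic and independent of this event. Hence $b_p(\alpha)\le\bar h_{\pi_{\mathcal B}}(\alpha)$ whenever $\kappa(\mathcal B)\le p$.

Conversely, let $r$ be smaller than all these values, and put $d=\lceil T^{1-\delta}\rceil$. Call a blocker \emph{persistent} if one of its intervals of length greater than $d$ meets $1,\dots,T$. For blocker $j$ this has probability $O(Td^{-1-\kappa_j}+d^{-\kappa_j})=O(T^{-\kappa_j+\delta(1+\kappa_j)})$. For small $\delta>0$, the set $\mathcal B$ of persistent blockers therefore has $\kappa(\mathcal B)>p$ with probability $O(T^{-p'})$ for some $p'>p$.

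Now fix $\mathcal B$ with $\kappa(\mathcal B)\le p$. Define an auxiliary channel by forcing $\mathcal B$ and deleting all intervals longer than $d$ of the other blockers. When $\mathcal B$ is the persistent set, the true channel dominates the auxiliary one on $1,\dots,T$. For the auxiliary channel, $h_t(\alpha)$ has mean at least $\bar h_{\pi_{\mathcal B}}(\alpha)>r$, and the slots in each residue class modulo $d$ are independent. By Hoeffding's inequality on each class, its sum is below $rT$ with probability at most $d\exp(-cT^\delta)$ for some $c>0$ and large $T$. Summing over $\mathcal B$ shows that the series in (\ref{bp}) converges.
\end{IEEEproof}

Thus the strong stability region consists of the rates that survive the permanent activity of any set of blockers with $\kappa(\mathcal B)\le1$. This is the counterpart, for moments in a scheduled system, of the single-queue principle in \cite{ZBM}.

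\section{Conclusions}\label{conc}
For every stationary channel with finitely many rates, and i.i.d.\ arrivals with finite $(p+1)$th moments, the $p$-stability region of an MQMS system is the polytope with normals $\Vh$ and right hand sides (\ref{bp}). The fairness problem (\ref{fair}) therefore keeps its finite list of linear constraints, whatever the memory of the channel. MW attains the region without knowing the channel law or $p$, and a weight rule does so for all such channels exactly when its weight is regular. Stability on the boundary, separate moment requirements for individual queues, and unbounded link rates are not treated here.

\begin{thebibliography}{99}
\bibitem{TE92} L. Tassiulas and A. Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' \emph{IEEE Trans. Autom. Control}, vol.~37, 1992.
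\bibitem{TE93} L. Tassiulas and A. Ephremides, ``Dynamic server allocation to parallel queues with randomly varying connectivity,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, 1993.
\bibitem{HLL} H. Halabian, I. Lambadaris, and C.-H. Lung, ``On the stability region of multi-queue multi-server queueing systems with stationary channel distribution,'' in \emph{Proc. IEEE ISIT}, 2011.
\bibitem{GNT} L. Georgiadis, M. J. Neely, and L. Tassiulas, ``Resource allocation and cross-layer control in wireless networks,'' \emph{Found. Trends Netw.}, vol.~1, 2006.
\bibitem{ESP} A. Eryilmaz, R. Srikant, and J. R. Perkins, ``Stable scheduling policies for fading wireless channels,'' \emph{IEEE/ACM Trans. Netw.}, vol.~13, 2005.
\bibitem{SAV} N. Soprano-Loto, U. Ayesta, and I. M. Verloop, ``On the stability of scheduling under a randomly varying channel: insights from generalised network flows and cephoids,'' arXiv:2612.22505, 2026.
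\bibitem{BM} N. Bambos and G. Michailidis, ``Queueing and scheduling in random environments,'' \emph{Adv. Appl. Probab.}, vol.~36, 2004.
\bibitem{Neely} M. J. Neely, ``Universal scheduling for networks with arbitrary traffic, channels, and mobility,'' in \emph{Proc. IEEE CDC}, 2010.
\bibitem{LJA} S. Lim, K. Jung, and M. Andrews, ``Stability of the Max-Weight protocol in adversarial wireless networks,'' \emph{IEEE/ACM Trans. Netw.}, vol.~22, 2014.
\bibitem{STG} A. Sharifnassab, J. N. Tsitsiklis, and S. J. Golestani, ``Fluctuation bounds for the Max-Weight policy with applications to state space collapse,'' \emph{Stochastic Systems}, vol.~10, 2020.
\bibitem{MMT} M. G. Markakis, E. Modiano, and J. N. Tsitsiklis, ``Delay stability regions of the Max-Weight policy under heavy-tailed traffic,'' arXiv:1207.5746, 2012.
\bibitem{ST} A. Sharifnassab and J. N. Tsitsiklis, ``Jumping fluid models and delay stability of Max-Weight dynamics under heavy-tailed traffic,'' \emph{Stochastic Systems}, vol.~13, 2023.
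\bibitem{DR} D. J. Daley and T. Rolski, ``Finiteness of waiting-time moments in general stationary single-server queues,'' \emph{Ann. Appl. Probab.}, vol.~2, 1992.
\bibitem{ZBM} B. Zwart, S. Borst, and M. Mandjes, ``Exact asymptotics for fluid queues fed by multiple heavy-tailed on-off flows,'' \emph{Ann. Appl. Probab.}, vol.~14, 2004.
\bibitem{BK} L. E. Baum and M. Katz, ``Convergence rates in the law of large numbers,'' \emph{Trans. Amer. Math. Soc.}, vol.~120, 1965.
\bibitem{Asm} S. Asmussen, \emph{Applied Probability and Queues}, 2nd ed. Springer, 2003.
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{Berman} S. M. Berman, ``Limit theorems for the maximum term in stationary sequences,'' \emph{Ann. Math. Statist.}, vol.~35, 1964.
\bibitem{MY} Y. Mittal and D. Ylvisaker, ``Limit distributions for the maxima of stationary Gaussian processes,'' \emph{Stochastic Process. Appl.}, vol.~3, 1975.
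\bibitem{Clarke} R. H. Clarke, ``A statistical theory of mobile-radio reception,'' \emph{Bell Syst. Tech. J.}, vol.~47, 1968.
\end{thebibliography}
\end{document}
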